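\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Mi}{{\mathcal{M}_i}}
\newcommand{\Ij}{{\mathcal{I}_j}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bb}{\bs{\beta}}
\newcommand{\br}{\bs{\rho}}
\newcommand{\bz}{\bs{\zeta}}
\newcommand{\bx}{\bs{\xi}}
\newcommand{\bS}{\bs{\Sigma}}
\newcommand{\bO}{{\bs{\Omega}}}
\newcommand{\bD}{\bs{\Delta}}
\newcommand{\va}{\bs{a}}
\newcommand{\vb}{\bs{b}}
\newcommand{\vg}{\bs{g}}
\newcommand{\vu}{\bs{u}}
\newcommand{\vv}{\bs{v}}
\newcommand{\vw}{\bs{w}}
\newcommand{\vx}{\bs{x}}
\newcommand{\vy}{\bs{y}}
\newcommand{\vz}{\bs{z}}
\newcommand{\mA}{\bs{A}}
\newcommand{\mD}{\bs{D}}
\newcommand{\mI}{\bs{I}}
\newcommand{\mQ}{\bs{Q}}
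\newcommand{\hX}{\hat{\bs{X}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{What RIGID Selects: A Square-Root Law for\\ Robust Regression with Missing Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RIGID estimator of Aghasi, Feizollahi and Ghadimi fits a linear model against the worst plausible values of the missing features. It has no explicit penalty, yet its solutions can be sparse. We determine which features it selects from $n\ll p$ Gaussian samples with a well-conditioned covariance, when entries are missing independently at a small rate $q$. The solution path has a sharp transition. Below an explicit critical radius, all but $o(p)$ features are selected. Above it, RIGID thresholds the marginal correlations. When these separate the relevant features from the others, exact support recovery has the sharp threshold $n=\max\{\log p/q,\ qV/\rho_*^2\}$, where $V$ is the sum of the variance inflation factors and $\rho_*=p^{-o(1)}$ is the weakest relevant correlation, suitably normalized.

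At the most favorable missing rate, RIGID therefore finds $s$ comparable coefficients from order $\sqrt{sp\log p}$ samples, and we show that this order remains exact for $s\ll(p/\log p)^{1/3}$. It does so even though the estimate itself tends to zero. For independent features and a fixed missing rate we also compute the exact threshold for $n/p$, which is exponential in $s$.
\end{abstract}

\section{Introduction}

Datasets with many features usually have missing entries, and a common task is to decide which of the features matter. The standard approach first corrects for the missing entries, and then applies a penalty such as the $\ell_1$ norm \cite{LW,CAM,KH}. In that approach the missingness is a nuisance, and the sparsity comes from the penalty.

Aghasi, Feizollahi and Ghadimi \cite{AFG} proposed a method in which the missingness is itself the regularizer. Their estimator, RIGID, minimizes the worst squared error over a conditional confidence region for the missing entries. They single out sparsity as one of its main characteristics and compare it to the lasso. Their evidence concerns the population risk: for a large radius its minimizer vanishes, either entirely or on a single missing pattern \cite[Theorem 3(d), Proposition 2]{AFG}. This suggests a question that appears not to have been studied. \emph{Can the missing entries alone select the right features when there are fewer samples than features, and how many samples does this take?}

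The closest work is on adversarial training, where every sample is perturbed in the same ball. Ribeiro et al.\ \cite{RZBS} determine when the solution interpolates and when it vanishes, and relate $\ell_2$ and $\ell_\infty$ perturbations to ridge regression and the lasso; see \cite{SVR} for a recent extension. Xie and Huo study selection in fixed dimension \cite{XH1}, and prediction in high dimension under $\ell_\infty$ and disjoint group perturbations \cite{XH2}. The latter paper leaves selection for future work. RIGID is also related to overlapping group penalties, for which sufficient conditions for support recovery are given in \cite{JAB,QL}. None of these results covers RIGID, where each sample has its own random group, weighted by its own residual.

We make three contributions. First, we show that for $n\ll p$ the support jumps from a small explicit set to almost all the features at a critical radius, which we compute. Second, we deduce a necessary and sufficient sample size for support recovery, with the exact constant. This is the counterpart for RIGID of Wainwright's threshold $2s\log(p-s)$ for the lasso \cite{W}, but it grows like $\sqrt p$. Third, we find the exact threshold at a fixed missing rate, for independent features.

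Section \ref{PS} sets up the problem. Sections \ref{phases}, \ref{size} and \ref{fixed} present the three contributions in order, and Section \ref{conclude} concludes. The proofs are in the Appendix.

\paragraph{Notation.} Boldface denotes vectors and matrices, and subscripts by index sets denote restrictions. The space $\R^B$ consists of the vectors supported in $B\subseteq[p]$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\vz\|_{\mA}^2=\vz^\top\mA\vz$. Limits are taken as $p\to\infty$, and \emph{whp} means with probability tending to one. The numbers $\eps,\delta\in(0,1/3]$ are arbitrary but fixed. The positive constants $c,C$ depend only on fixed quantities and may change from line to line. Finally, $a\ll b$ means $a=o(b)$, $a\sim b$ means $a/b\to1$, and $m=\sqrt{2/\pi}$.

\section{Problem Statement}\label{PS}

Consider $n$ independent samples, where $\vx_i$ has the law $\mathcal N(\bs0,\bS)$ and, given $\vx_i$, the response $y_i$ has the law $\mathcal N(\vx_i^\top\bb_0,\sigma^2)$ with $\sigma>0$. As in the formulation of \cite{AFG}, $\bS$ is known. Put $\bO=\bS^{-1}$.

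The entries of $\vx_i$ indexed by $\Mi\subseteq[p]$ are missing. Replacing them by their conditional means gives $\hat\vx_i$, the $i$-th row of $\hX$. Their conditional covariance is $(\bO_{\Mi\Mi})^{-1}$, and $\mQ_i$ denotes this matrix padded with zeros to size $p\times p$. By \cite[Proposition 1]{AFG}, a \emph{RIGID solution} of radius $\gamma>0$ is a minimizer of
\begin{equation}\label{F}
F(\bb)=\sum_{i=1}^n\big(|y_i-\hat\vx_i^\top\bb|+\gamma N_i(\bb)\big)^2,\qquad N_i(\bb)=\|\bb\|_{\mQ_i}.
\end{equation}
Rescaling a feature or the response only rescales the solutions. We therefore normalize so that $\Omega_{jj}=1$ for all $j$ and $\EE y_i^2=1$. We assume the following throughout.
\begin{itemize}
\item[A.1] The eigenvalues of $\bS$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$.
\item[A.2] Each entry is missing with probability $q>0$, independently of the other entries and of the data, and $q$ is bounded away from $1$.
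\end{itemize}
The parameters $n,q,\bS,\bb_0,\sigma$ may all vary with $p$.

The results are expressed through
\begin{equation}\label{defs}
\br=\bS\bb_0,\qquad V=\trace(\bS),\qquad \gamma_c=\sqrt{\frac{\pi V}{2nq}},\qquad W_j=\sum_{i\in\Ij}|y_i|,
\end{equation}
where $\Ij=\{i:j\in\Mi\}$. Under our normalization $\Sigma_{jj}\ge1$ is the variance inflation factor of feature $j$, so $p\le V\le\kappa p$. The number $\rho_j$ is the correlation of feature $j$ with the response, multiplied by $\sqrt{\Sigma_{jj}}$. Both $\|\br\|^2$ and $\|\bb_0\|^2$ are at most $\kappa$.

\section{The Two Phases of the Solution Path}\label{phases}

We begin with a heuristic, which is not used in the proofs. For small $q$, the mean of $N_i(\bb)$ is about $q\|\bb\|_1$ if $\bb$ is very sparse, and about $\sqrt q\|\bb\|$ if $\bb$ is spread out. RIGID should thus resemble $\ell_\infty$ adversarial training in sparse directions, and $\ell_2$ adversarial training of radius $\gamma\sqrt q$ in dense ones. By \cite[Proposition 3]{RZBS}, the latter returns zero exactly when $\gamma\sqrt q\ge\|\hX^\top\vy\|/\|\vy\|_1$, which is approximately $\gamma\ge\gamma_c$. The next two theorems show that this radius separates two different behaviors. Neither assumes that $\bb_0$ is sparse.

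\begin{theorem}\label{dense}
Suppose that $n\ll p$, $q\to0$ and $nq\ge(1+\eps)\log p$. Then whp:
\begin{itemize}
\item[(a)] for all $\gamma>0$, every solution satisfies $\|\hat\bb\|\le C\sqrt{n/p}$;
\item[(b)] for all $0<\gamma\le(1-\eps)\gamma_c$, every solution has at least $(1-\delta)p$ nonzero entries.
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{pf1} of the Appendix.
\end{proof}

\begin{theorem}\label{sparse}
Under the hypotheses of Theorem \ref{dense}, let $\gamma_0\ge(1+\eps)\gamma_c$ satisfy $\gamma_0^4q^3\to\infty$. Then whp, for all $\gamma\ge\gamma_0$, every solution satisfies
\begin{equation}\label{rule}
\{j:\ n|\rho_j|\ge(1+\delta)\gamma W_j\}\ \subseteq\ \supp\hat\bb\ \subseteq\ \{j:\ n|\rho_j|\ge(1-\delta)\gamma W_j\}.
\end{equation}
Each nonzero $\hat\beta_j$ has the sign of $\rho_j$, and $|\supp\hat\bb|\le Cn/(pq)$.
\end{theorem}
\begin{proof}
See Section \ref{pf2} of the Appendix.
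\end{proof}

Since $\gamma_c^4q^3\ge p^2(nq)/n^3$, the condition $\gamma_0^4q^3\to\infty$ is automatic for $n\le p^{2/3}$. In that range the theorems describe the whole path, except for a window of relative width $o(1)$ around $\gamma_c$.

A typical $W_j$ is close to $mnq$, so \eqref{rule} thresholds $|\rho_j|$ at about $mq\gamma$. The sparse phase is therefore marginal screening \cite{FL,GJWY}, and the selection is governed by $\bS\bb_0$ instead of $\bb_0$. The reason is that the terms $\gamma^2N_i^2$ in \eqref{F} act as a very strong ridge penalty. The elastic net is known to degenerate in a similar way as its ridge parameter tends to infinity \cite{ZH}. In RIGID this cannot be tuned away, because one parameter controls both effects.

\section{The Sample Size for Support Recovery}\label{size}

Let $S=\supp\bb_0$ have size $s\ge1$, and put $\rho_*=\min_{j\in S}|\rho_j|$ and $\rho^\circ=\max_{j\notin S}|\rho_j|$. We assume $\rho_*>0$ and work in the range
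\begin{equation}\label{range}
\rho_*^{-2}\log p\ \ll\ n\ \ll\ p\rho_*^2 .
\end{equation}
For signals of fixed strength this is simply $\log p\ll n\ll p$. Define
\[
n_*(q)=\max\Big\{\frac{\log p}{q},\ \frac{qV}{\rho_*^2}\Big\}.
\]

\begin{theorem}\label{thr}
Assume \eqref{range}. There is a constant $K=K(\eps,\kappa)$ such that the following hold.
\begin{itemize}
\item[(a)] Suppose that $n\ge(1+\eps)n_*(q)$, $\rho^\circ\le(1-\eps)\rho_*$ and $nq\ge K\log(1/\rho_*)$. Then whp every solution of radius $\gamma=(1-\eps/4)\rho_*/(mq)$ has support $S$.
\item[(b)] If $n\le(1-\eps)n_*(q)$, then whp no solution of any radius $\gamma>0$ has support $S$.
\item[(c)] The conclusion of (b) also holds if $\rho^\circ\ge(1+\eps)\rho_*$ and $n\le p^{2/3}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{pf3} of the Appendix.
\end{proof}

The negative statements hold for all radii at once, so no data-dependent tuning avoids them. The separation $\rho^\circ<\rho_*$ is the faithfulness condition of \cite{GJWY}, in our normalization. It always holds for independent features.

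The two terms of $n_*(q)$ pull in opposite directions. The first says that every irrelevant feature must be missing at least once, since otherwise it is not regularized. The second says that $n\rho_*^2$ must exceed the number of missing entries per sample, counted with their variance inflation factors. Balancing them gives the square-root law.

\begin{corollary}\label{sqrt}
Assume \eqref{range} and $\rho^\circ\le(1-\eps)\rho_*$, and let $n_\circ=\sqrt{V\log p}/\rho_*$. If $n\le(1-\eps)n_\circ$, recovery fails whp, whatever the missing rate. At $q=\rho_*\sqrt{\log p/V}$ it succeeds whp if $n\ge Cn_\circ$, and already if $n\ge(1+\eps)n_\circ$ when $\rho_*=p^{-o(1)}$.
\end{corollary}
\begin{proof}
We have $n_*(q)\ge n_\circ$, with equality at the stated $q$. There $nq=(n/n_\circ)\log p$, while \eqref{range} gives $\log(1/\rho_*)\le\log p$. Now apply Theorem \ref{thr}.
\end{proof}

For example, take $\bS=\mI$ and $s$ coefficients of equal magnitude, with $\|\bb_0\|$ fixed. Then $n_\circ=\sqrt{sp\log p}/\|\bb_0\|$, which lies in the range \eqref{range} for $s\ll(p/\log p)^{1/3}$. So a method with no penalty, which is ordinary least squares on complete data, finds the support from far fewer than $p$ samples once a few entries are deleted. At the same time Theorem \ref{dense}(a) gives $\|\hat\bb\|\ll\|\bb_0\|$. In this range RIGID selects without estimating, and the selected coefficients need to be refitted.

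\section{Notes on a Fixed Missing Rate}\label{fixed}

At a fixed missing rate, Theorem \ref{thr}(b) excludes recovery throughout the range \eqref{range}. For independent features we can locate the threshold, which has $n$ proportional to $p$. Let $\bS=\mI$, and fix $q,\gamma,\sigma,S$ and $\bb_{0,S}$. On $\R^S$ consider the robust risk
\[
\mathcal L(\vb)=\EE\big(|y_1-\hat\vx_1^\top\vb|+\gamma\|\vb_{\mathcal M_1}\|\big)^2,
\]
whose closed form is given in \cite[Theorem 2]{AFG}. It is strongly convex, because with positive probability no entry in $S$ is missing. Let $\bb^\gamma$ be its minimizer, and put $\nu^2=\sigma^2+\|\bb^\gamma-\bb_0\|^2$.

\begin{theorem}\label{fix}
Suppose that $\supp\bb^\gamma=S$, as is the case for small $\gamma$, and that $n/p\to\alpha\in(0,\infty)$. Put
\[
\alpha_\gamma=\frac{\pi\,\mathcal L(\bb^\gamma)}{2\gamma^2\nu^2q(1-q)^{2s-1}}.
\]
If $\alpha>\alpha_\gamma$, then whp every solution of radius $\gamma$ has support $S$. If $\alpha<\alpha_\gamma$, then whp none does. Moreover,
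\[
\alpha_\gamma\ge\frac{q}{\|\bb_0\|^2(1-q)^{2s+1}}.
\]
\end{theorem}
\begin{proof}
See Section \ref{pf4} of the Appendix.
\end{proof}

The exponential factor arises because only the samples in which all of $S$ is observed can hold an irrelevant coefficient at zero. With ten relevant features and half of the entries missing, $\alpha_\gamma$ exceeds $10^6$.

\section{Concluding Remarks}\label{conclude}

The missing entries alone can select the right features with $n\ll p$. They do so by marginal screening, and essentially only when $\log p/n<q<n\rho_*^2/V$. This interval becomes nonempty at $n=\sqrt{V\log p}/\rho_*$.

Our results are asymptotic, and they assume a known covariance and independently missing entries. They do not describe the critical window around $\gamma_c$, or the threshold for $s$ beyond about $p^{1/3}$. It would also be interesting to know whether other missing patterns, or the pattern-dependent radii suggested in \cite{AFG}, can improve on the order $\sqrt p$.

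\section{Appendix}

\subsection{Common Tools}

Put $d=nq$ and $k=pq$, the expected numbers of missing entries in a column and in a row. Let $\mD_i$ be the coordinate projection onto $\R^{\Mi}$, and let $\bD=\bO-\mI$, which has zero diagonal. Then
\begin{equation}\label{alg}
\kappa^{-1}\mD_i\preceq\mQ_i\preceq\kappa\mD_i,\qquad \mQ_i-\mD_i=-\mQ_i\mD_i\bD\mD_i,\qquad \hat\vx_i=(\mI-\mQ_i\bO)\vx_i .
\end{equation}
Given the patterns, the $\hat\vx_i$ are independent centered Gaussian vectors with covariances $\bS-\mQ_i$. For a vector $\bb$, write $r_i=y_i-\hat\vx_i^\top\bb$ and $w_i=|r_i|+\gamma N_i(\bb)$, so that $F(\bb)=\|\vw\|^2$.

\begin{lemma}\label{kkt}
A vector $\bb\in\R^B$ minimizes $F$ over $\R^B$ if and only if there are $\vu\in\R^n$ and $\vz_i\in\R^{\Mi}$ such that
\begin{equation}\label{KKT}
|u_i|\le w_i,\quad u_ir_i=w_i|r_i|,\quad \|\vz_i\|_\bO\le\gamma w_i,\quad \vz_i^\top\bb=\gamma w_iN_i(\bb),\quad \Big(\hX^\top\vu-\sum_i\vz_i\Big)_B=\bs0 .
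\end{equation}
In that case:
\begin{itemize}
\item[(a)] one may take $\vz_i=\gamma w_i\mQ_i\va_i$, with $\va_i\in\R^{\Mi\cap B}$ and $N_i(\va_i)\le1$, where $\va_i=\mD_i\bb/N_i(\bb)$ whenever $N_i(\bb)>0$;
\item[(b)] $|u_i-r_i|\le\gamma N_i(\bb)$ and $\vu^\top\vy=\|\vw\|^2$;
\item[(c)] if $\|\vz_i\|_\bO<\gamma w_i$, then every minimizer over $\R^B$ vanishes on $\Mi$.
\end{itemize}
\end{lemma}
\begin{proof}
The norms $N_i$ and $\|\cdot\|_\bO$ are dual on $\R^{\Mi}$, so \eqref{KKT} is the subgradient condition given by the chain rule. The subgradients of $N_i$ restricted to $\R^B$ are the vectors $(\mQ_i\va_i)_B$, and $\|\mQ_i\va_i\|_\bO=N_i(\va_i)$. This gives (a). The first claim in (b) follows by separating $r_i=0$ from $r_i\ne0$. For every $\bb'\in\R^B$, with residuals $r_i'$, we have $\sum_i(u_ir_i'+\vz_i^\top\bb')=\vu^\top\vy$. Taking $\bb'=\bb$ gives the second claim. Part (c) follows from
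\[
F(\bb')-F(\bb)\ge2\sum_iw_i\big(|r_i'|+\gamma N_i(\bb')-w_i\big)\ge2\sum_i\big(\gamma w_i-\|\vz_i\|_\bO\big)N_i(\bb').\qedhere
\]
\end{proof}

The following hypothesis on a deterministic set $B\subseteq[p]$ is used repeatedly:
\begin{equation}\label{H}
n\ll p,\qquad d\ge\tfrac23\log p,\qquad d\ge(1+\eps)\log|B|.
\end{equation}
It implies $k\gg\log p$ and $\gamma_c\to\infty$. Note also that $\sqrt{nk}\le\gamma_cd\le C\sqrt{nk}$. All error terms below hold whp, uniformly in $i$, $j$, $\gamma$ and the choice of minimizer.

\begin{lemma}\label{conc}
Under \eqref{H} the following hold whp.
\begin{itemize}
\item[(a)] We have $\|\vy\|^2\sim n$, $\|\vy\|_1\sim mn$, $|y_i|\le C\sqrt{\log p}$, $|\Mi|\sim k$, $\sum_{j\in\Mi}\Sigma_{jj}\sim qV$ and $\sum_{i\in\Ij}(1+y_i^2)\le Cd$. For $j\in B$ we have $W_j\ge cd$ and $|\Ij|\ge cd$. Consequently,
\begin{equation}\label{ridge}
\sum_iN_i(\bb)^2\le Cd\|\bb\|^2\ \text{ on }\R^p,\qquad \sum_iN_i(\bb)^2\ge cd\|\bb\|^2\ \text{ on }\R^B.
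\end{equation}
\item[(b)] We have $cp\mI\preceq\hX\hX^\top\preceq Cp\mI$. If $q\to0$, then $\|\hX\hX^\top-V\mI\|=o(p)$.
\item[(c)] We have $\hX^\top\vy=\|\vy\|^2\br+\bz+\bs e_0$ with $\|\bs e_0\|\le Cd$. Here, given $\vy$ and the patterns, $\bz$ is centered Gaussian with covariance at most $\|\vy\|^2\bS$.
\item[(d)] If $q\to0$, then $\|\sum_i(\mQ_i-\mD_i)^2\|=o(d)$.
\end{itemize}
\end{lemma}

We also use two standard Gaussian bounds. If $I$ and $J$ are determined by the patterns, a net argument gives
\begin{equation}\label{sub}
\PP\big\{\|\hX_{IJ}\|>C(\sqrt{|I|}+\sqrt{|J|}+t)\big\}\le e^{-t^2}.
\end{equation}
We abbreviate $\hX_{[n]J}$ to $\hX_J$. If $\mA$ is determined by $\vy$ and the patterns, Gaussian concentration gives, with probability at least $1-p^{-2}$,
\begin{equation}\label{gau}
\|\mA\bz\|\le\|\vy\|\big(\|\mA\bS^{1/2}\|_F+C\|\mA\|\sqrt{\log p}\big).
\end{equation}

\subsubsection{Proof of Lemma \ref{conc}}

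\textbf{Part (a).} The first five claims follow from the law of large numbers and from Gaussian and Bernstein tail bounds, since $k\gg\log p$. Next, suppose that the $\theta_i$ are independent Bernoulli variables of mean $q'$, independent of $\vy$. For any function $\psi$,
\begin{equation}\label{mgf}
\EE\exp\Big(\sum_i\theta_i\psi(y_i)\Big)\le\exp\big(nq'(\EE e^{\psi(y_1)}-1)\big).
\end{equation}
The choice $\psi(y)=(1+y^2)/4$ gives the upper bound $Cd$, with failure probability $p^{-2}$ for each $j$. The choice $\psi(y)=-t|y|$, with $t$ large and then $c$ small, gives $\PP\{W_j<cd\}\le e^{-d/(1+\eps/2)}$. By \eqref{H} this allows a union bound over $B$. Finally $|\Ij|\ge W_j^2/\sum_{i\in\Ij}y_i^2$, and \eqref{ridge} follows from \eqref{alg}.

\textbf{Part (b).} Condition on the patterns. For a unit vector $\vu$, the vector $\hX^\top\vu$ is Gaussian with covariance $\sum_iu_i^2(\bS-\mQ_i)\preceq\kappa\mI$. The Hanson--Wright inequality \cite{RV} and a net of size $9^n$ show that $\hX\hX^\top$ is within $C\sqrt{np}$ of the diagonal matrix with entries $\trace(\bS-\mQ_i)$. These entries lie between $\max\{p-|\Mi|,\,V-\kappa|\Mi|\}$ and $V$.

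\textbf{Part (c).} Regressing $\hat\vx_i$ on $y_i$ gives $\hat\vx_i=y_i(\br-\mQ_i\bb_0)+\tilde\vx_i$, where $\tilde\vx_i$ is independent of $y_i$ and has covariance at most $\bS$. Take $\bz=\sum_iy_i\tilde\vx_i$. By (a), $\sum_iy_i^2\mQ_i\preceq\kappa\sum_iy_i^2\mD_i\preceq Cd\mI$, which bounds $\bs e_0$.

\textbf{Part (d).} By \eqref{alg}, $(\mQ_i-\mD_i)^2\preceq\kappa^2\bs Y_i$ with $\bs Y_i=(\mD_i\bD\mD_i)^2\preceq\kappa^2\mI$. Since $\bD$ has zero diagonal, $\EE\bs Y_i=q^3\bD^2+(q^2-q^3)\diag(\bD^2)$. The matrix Chernoff inequality \cite{T} states that independent $p\times p$ matrices $\bs0\preceq\bs Y_i\preceq L\mI$ with $\|\sum_i\EE\bs Y_i\|\le\mu$ satisfy $\PP\{\|\sum_i\bs Y_i\|\ge x\}\le p(e\mu/x)^{x/L}$ for $x\ge e\mu$. Take $\mu=Cqd$ and $x=ad$, for any fixed $a>0$. The bound tends to zero, because $q\to0$ and $d\ge\frac23\log p$. \qed

\subsection{Proof of Theorem \ref{dense}}\label{pf1}

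We first exclude solutions with few nonzero entries. The lemma is proved at the end of this subsection.

\begin{lemma}\label{low}
Under \eqref{H} there are $c_0,c_1>0$ such that whp, for all $\gamma>0$, every solution $\bb$ that lies in $\R^B$ has the following properties. First, $\|\bb\|\le C\sqrt{n/p}$. Second, $|\supp\bb|>c_1p$ if $\gamma\le c_0\gamma_c$. When $q\to0$, the second property holds for all $\gamma\le(1-\eps)\gamma_c$.
\end{lemma}

Part (a) of the theorem is the case $B=[p]$. For part (b), let $t=\gamma/\gamma_c\le1-\eps$, and suppose that a solution $\bb$ vanishes on a set $U$ with $|U|\ge\delta p$. Let $T=\{i:N_i(\bb)=0\}$. We show that $|T|\ge cn$, and that this contradicts Lemma \ref{low}.

\textbf{Step 1: the row space is spread out.} We claim that whp
\begin{equation}\label{spread}
\|(\hX^\top\vu)_U\|_1\ge cp\|\vu\|\qquad\text{for all }\vu\in\R^n\text{ and all }|U|\ge\delta p.
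\end{equation}
Condition on the patterns, fix a unit vector $\vu$, and put $\vg=\hX^\top\vu$. The variance of $g_j$ is at least $1-\sum_{i\in\Ij}u_i^2$, and $\sum_j\sum_{i\in\Ij}u_i^2\le\max_i|\Mi|=o(p)$. Hence all but $o(p)$ of the variances are at least $1/2$.

Let $\eta=\delta/8$ and $\phi(\vg)=\sum_j\min(|g_j|,\eta)$. Then $\EE\phi\ge\eta p(1-2\eta-o(1))$. As $\phi$ is $\sqrt p$-Lipschitz, a deviation of order $p$ has probability at most $e^{-cp}$. A net of the unit sphere with a small fixed mesh has $e^{O(n)}=e^{o(p)}$ points, and $\|\hX\|\le C\sqrt p$. So whp $\phi(\hX^\top\vu)\ge\eta p(1-\delta/2)$ for all unit $\vu$. The coordinates outside $U$ contribute at most $\eta p(1-\delta)$, which proves \eqref{spread}.

\textbf{Step 2: $T$ is large.} Take $\vu$ and $\va_i$ from Lemma \ref{kkt}. By \eqref{ridge}, $\|\bb\|\le C\|\vw\|/(\gamma\sqrt d)$. Therefore $\|\vy\|\le\|\vw\|+\|\hX\bb\|\le C\|\vw\|/t$. Together with $\|\vw\|^2=\vu^\top\vy$, this gives $\|\vu\|\ge ct\|\vw\|>0$.

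Let $\vv\in\R^U$ be the sign vector of $(\hX^\top\vu)_U$. For $i\notin T$, the vector $\va_i$ is proportional to $\mD_i\bb$, so $\vv^\top\va_i=0$. By Lemma \ref{conc}(d) and the Cauchy--Schwarz inequality,
\begin{align*}
\|(\hX^\top\vu)_U\|_1&=\gamma\sum_iw_i\vv^\top(\mQ_i-\mD_i)\va_i+\gamma\sum_{i\in T}w_i\vv^\top\va_i\\
&\le C\gamma\|\vw\|\big(o(\sqrt{dp})+\sqrt{|T|k}\big)\le Ctp\|\vw\|\big(o(1)+\sqrt{|T|/n}\big).
\end{align*}
Comparing with \eqref{spread} gives $|T|\ge cn$.

\textbf{Step 3: any $cn$ patterns cover almost everything.} For a fixed set of at least $cn$ rows, the number of columns lying in none of their patterns is binomial, with $p$ trials and success probability at most $e^{-cd}=o(1)$. For large $p$ it exceeds $c_1p$ with probability at most $e^{-p}$. A union bound over the $2^n$ sets of rows shows that whp it never does. Since $\bb$ vanishes on $\bigcup_{i\in T}\Mi$, we get $|\supp\bb|\le c_1p$. This contradicts Lemma \ref{low}. \qed

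\subsubsection{Proof of Lemma \ref{low}}

The interpolator $\vb=\hX^\top(\hX\hX^\top)^{-1}\vy$ has $\|\vb\|^2\le Cn/p$. By \eqref{ridge},
\begin{equation}\label{val}
c\gamma^2d\|\bb\|^2\le F(\bb)\le F(\vb)\le C\gamma^2dn/p\le C(\gamma/\gamma_c)^2n .
\end{equation}
This proves the first property. By \eqref{sub} and a union bound, $\|\hX_J\|^2\le C(n+c_1p\log(e/c_1))$ for all $|J|\le c_1p$. Hence $|\supp\bb|\le c_1p$ would imply
\[
\sqrt{F(\bb)}\ge\|\vy\|-\|\hX\bb\|\ge\sqrt n\,\big(1-C\sqrt{c_1\log(e/c_1)}-o(1)\big).
\]
It therefore suffices to show that $\min F\le(1-c)n$, and then to take $c_1$ small. For $\gamma\le c_0\gamma_c$ this follows from \eqref{val}.

Now let $q\to0$ and $\gamma\le(1-\eps)\gamma_c$. Lemma \ref{conc}(b,c) gives $\|\vb-\bz/V\|=o(\sqrt{n/p})$, and \eqref{gau} gives $\|\mD_i\bz\|\le(1+o(1))\sqrt{nqV}$. Also,
\[
\big|N_i(\vb)-\|\mD_i\vb\|\big|\le\|(\mQ_i^{1/2}-\mD_i)\vb\|\le\|(\mQ_i-\mD_i)\vb\|.
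\]
By Lemma \ref{conc}(a,d) and the Cauchy--Schwarz inequality,
\[
\sum_i|y_i|N_i(\vb)\le(1+o(1))\|\vy\|_1\sqrt{d/V}+o\big(n\sqrt{d/p}\big)=(1+o(1))\,n/\gamma_c .
\]
For $a\in(0,1)$, the residuals of $a\vb$ are $(1-a)y_i$. Thus
\[
F(a\vb)/n\le(1-a)^2+2a(1-a)(1-\eps)+Ca^2+o(1)\le1-2a\eps+Ca^2+o(1),
\]
and a small fixed $a$ completes the proof. \qed

\subsection{Proof of Theorem \ref{sparse}}\label{pf2}

We prove a slightly more general statement, which is also needed for Theorem \ref{thr}.

\begin{lemma}\label{high}
Assume \eqref{H}, $q\to0$ and $\gamma_0^4q^3\to\infty$. Suppose that either (i) $B=[p]$ and $\gamma_0\ge(1+\eps)\gamma_c$, or (ii) $|B|\ll p$ and $\gamma_0\ge\gamma_c/2$. Then whp, for all $\gamma\ge\gamma_0$, every minimizer of $F$ over $\R^B$ satisfies \eqref{rule} with $j$ ranging over $B$, and its nonzero entries have the signs of the $\rho_j$.
\end{lemma}

The theorem is case (i). Its last claim follows because $W_j\ge cd$ forces $|\rho_j|\ge cq\gamma_c$ on the support, while $\|\br\|^2\le\kappa$.

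The proof of the lemma follows the primal--dual witness scheme of \cite{W}: solve a restricted problem, then complete its dual variables. Put $\lambda=\gamma_0q$ and $\tau=1/(\gamma_0^2q)$. Then
\[
n\lambda=\gamma_0d,\qquad \tau\le Cn/p\to0,\qquad \sqrt\tau/\lambda=\tau/\sqrt q=(\gamma_0^4q^3)^{-1/2}\to0 .
\]
Let $\eta>0$ be a small constant, to be chosen in Steps 4 and 5, and let
\[
H=\{j\in B:|\rho_j|\ge\eta\lambda\},\qquad h=|H|\le\kappa/(\eta\lambda)^2 .
\]
The constants in Steps 1 and 2 may depend on $\eta$. In this sense $hd\le Cn\tau$, and so $h\ll n$.

\textbf{Step 1: the restricted problem.} Let $\bb$ minimize $F$ over $\R^H$, and take $\vu$ and $\va_i$ from Lemma \ref{kkt}, applied to $H$. From $F(\bb)\le F(\bs0)$, \eqref{ridge} and \eqref{sub},
\[
c\gamma^2d\|\bb\|^2\le\gamma^2\sum_iN_i(\bb)^2\le2\vy^\top\hX\bb\le Cn\|\bb\| .
\]
Hence $\|\bb\|\le C\tau$, $\|\hX\bb\|\le C\sqrt n\,\tau$ and $\gamma^2\sum_iN_i(\bb)^2\le Cn\tau$. Let $R$ be the set of rows whose pattern meets $H$. Since $\|\vy_R\|^2\le Chd$, these bounds and Lemma \ref{kkt}(b) give
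\begin{equation}\label{uy}
\|\vu-\vy\|+\|\vw_R\|\le C\sqrt{n\tau}.
\end{equation}
Applying \eqref{sub} to $\hX_{\Ij H}$ also gives
\begin{equation}\label{ry}
\sum_{i\in\Ij}|r_i-y_i|\le C\sqrt d\,(\sqrt d+\sqrt h)\,\tau=o(d).
\end{equation}

Write $\sum_i\vz_i=\gamma\sum_iw_i\va_i+\bs\ell$, where $\bs\ell=\gamma\sum_{i\in R}w_i(\mQ_i-\mD_i)\va_i$. By \eqref{alg}, the columns of $\mQ_i-\mD_i$ indexed by $H$ have expected squared Frobenius norm at most $Cq^2h$. By \eqref{uy} and the Cauchy--Schwarz and Markov inequalities,
\[
\|\bs\ell\|/\gamma=O_\PP\big(\sqrt{n\tau}\sqrt{nq^2h}\big)=O_\PP(d\tau/\sqrt q)=o(d).
\]
If $J$ is a singleton or one of the patterns, then \eqref{sub} and \eqref{uy} give
\[
\|\hX_J^\top(\vu-\vy)\|\le C\sqrt\tau\,(n+\sqrt{nk})=o(\gamma d).
\]
Put $\bs f=\hX^\top\vu-\bs\ell$. By Lemma \ref{conc}(c),
\begin{equation}\label{f}
\bs f=\|\vy\|^2\br+\bz+\bs e,\qquad \|\bs e_J\|=o(\gamma d)\ \text{ for all such }J .
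\end{equation}
Moreover, \eqref{gau} gives $|\zeta_j|\le C\sqrt{n\log p}=o(\gamma d)$.

\textbf{Step 2: most missing entries are isolated.} For $j\in\Mi$, call the pair $(i,j)$ \emph{regular} if
\[
\|\br_{\Mi\setminus\{j\}}\|<\eta\lambda\qquad\text{and}\qquad\sum_{l\in\Mi}\Delta_{lj}^2\le\sqrt q .
\]
A regular pair has $\Mi\cap H\subseteq\{j\}$, and $(\mQ_i)_{jj}=1+O(q^{1/4})$ by \eqref{alg}. Given $j\in\Mi$, Markov's inequality bounds the probability of irregularity by $C(\tau+\sqrt q)=o(1)$.

Apply \eqref{mgf} with $q'=o(q)$ and $\psi(y)=4|y|/a$, for any fixed $a>0$. For large $p$, the irregular pairs contribute more than $ad$ to $W_j$ with probability at most $e^{-3d}\le p^{-2}$. Combining this with \eqref{ry}, we obtain for all $j$
\begin{equation}\label{reg}
\sum_{i:\,(i,j)\text{ regular}}|r_i|=W_j+o(d),\qquad \sum_{i:\,(i,j)\text{ irregular}}|r_i|=o(d).
\end{equation}

\textbf{Step 3: the noise in one pattern.} Let $\mA$ be diagonal, with entries $1/W_j$ for $j\in B$ and zero elsewhere. We claim that
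\begin{equation}\label{noise}
\max_i\|\mD_i\mA\bz\|_\bO\le\begin{cases}(1+o(1))\gamma_c&\text{in case (i)},\\ o(\gamma_c)&\text{in case (ii)}.\end{cases}
\end{equation}
Since $\|\mA\|\le C/d$, the bound \eqref{gau} gives
\[
\|\mD_i\mA\bz\|_\bO\le\|\vy\|\,\|\bO^{1/2}\mD_i\mA\bS^{1/2}\|_F+o(\gamma_c).
\]
In case (ii), $|\Mi\cap B|\le C(q|B|+\log p)=o(k)$, and the claim follows.

In case (i), we first show that
\begin{equation}\label{typ}
\sum_{j\in\Mi}(md/W_j-1)^2=o(k).
\end{equation}
Condition on a vector $\vy$ satisfying the first three claims of Lemma \ref{conc}(a). Then $W_j$ has mean $(1+o(1))md$ and variance at most $2d$. Conditioning further on $j\in\Mi$ shifts the mean by $o(d)$ and does not increase the variance. So for fixed $a>0$, the events $\{j\in\Mi,\ |W_j-md|>ad\}$ have probability $o(q)$. They are independent over $j$, and hence for large $p$ more than $ak$ of them occur with probability at most $e^{-k}$. A union bound over $i$ and the bound $W_j\ge cd$ give \eqref{typ}.

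Next, $\sum_{j,l}\Omega_{jl}\Sigma_{jl}=p$ and $\sum_j\Omega_{jj}\Sigma_{jj}=V$. Therefore
\[
\EE\|\bO^{1/2}\mD_i\bS^{1/2}\|_F^2=qV+q^2(p-V)\le qV .
\]
This Frobenius norm is a convex $\kappa$-Lipschitz function of the diagonal of $\mD_i$. Such a function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/(2\kappa^2)}$ \cite[Theorem 6.10]{BLM}. Thus it is at most $(1+o(1))\sqrt{qV}$ for all $i$. With \eqref{typ} we get $\|\bO^{1/2}\mD_i\mA\bS^{1/2}\|_F\le(1+o(1))\sqrt{qV}/(md)$. Since $\sqrt{nqV}/(md)=\gamma_c$, this proves \eqref{noise}.

\textbf{Step 4: completing the dual variables.} Let
\[
G=\{i:\ \Mi\cap H=\emptyset,\ \|\br_{\Mi}\|\le2\eta\lambda\}.
\]
For $i\in G$ we have $w_i=|r_i|$ and $\vz_i=\bs0$. If $j\in B\setminus H$ and $(i,j)$ is regular, then $i\in G$. So by \eqref{reg},
\[
\tilde W_j:=\sum_{i\in G\cap\Ij}|r_i|=(1+o(1))W_j\qquad(j\in B\setminus H).
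\]
Define $\bx\in\R^{B\setminus H}$ by $\xi_j=f_j/\tilde W_j$, and for $i\in G$ redefine
\[
\vz_i=|r_i|\,\mD_i\bx .
\]
This leaves $\sum_i\vz_i$ unchanged on $H$. On $B\setminus H$ the sum becomes $\bs\ell+\bs f=\hX^\top\vu$. By \eqref{f} and \eqref{noise}, for $i\in G$,
\[
\|\mD_i\bx\|_\bO\le(1+o(1))\|\mD_i\mA\bz\|_\bO+C_1\eta\, n\lambda/d+o(\gamma)\le\Big(\frac1{1+\eps}+C_1\eta+o(1)\Big)\gamma,
\]
where $C_1$ does not depend on $\eta$. For small $\eta$ this is less than $\gamma$.

Hence \eqref{KKT} holds for $B$, with $\|\vz_i\|_\bO<\gamma w_i$ for every $i\in G$ with $r_i\ne0$. The patterns of these rows cover $B\setminus H$, because $\tilde W_j>0$. By Lemma \ref{kkt}(c), the minimizers over $\R^B$ are exactly the minimizers over $\R^H$.

\textbf{Step 5: the selection rule.} For $j\in B\setminus H$ we have $\beta_j=0$, and $n|\rho_j|<\eta\gamma d\le\gamma W_j$ if $\eta$ is small. This agrees with \eqref{rule}. For $j\in H$, \eqref{KKT} and \eqref{f} give
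\[
\|\vy\|^2\rho_j+o(\gamma d)=f_j=\gamma\sum_{i\in\Ij}w_ia_{ij}.
\]
Suppose that $\beta_j\ne0$. Every $a_{ij}=\beta_j/N_i(\bb)$ in the sum has the sign of $\beta_j$, and $|a_{ij}|=1+o(1)$ for regular pairs. Since $w_i\ge|r_i|$, \eqref{reg} gives $\sign(\beta_j)f_j\ge\gamma(W_j-o(d))$.

Suppose that $\beta_j=0$. Only rows with $N_i(\bb)=0$ contribute to the sum, and these have $w_i=|r_i|$. We have $|a_{ij}|\le1+o(1)$ for regular pairs, and $|a_{ij}|\le\sqrt\kappa$ always. So \eqref{reg} gives $|f_j|\le\gamma(W_j+o(d))$.

As $W_j\ge cd$ and $\|\vy\|^2\sim n$, these two implications prove Lemma \ref{high}. \qed

\subsection{Proof of Theorem \ref{thr}}\label{pf3}

Since $s\rho_*^2\le\kappa$, the range \eqref{range} implies $s\log p\ll n\ll p$ and $s\ll\sqrt p$. Note that $mq\gamma_c=\sqrt{qV/n}$. We need one more lemma, which is proved at the end of this subsection.

\begin{lemma}\label{uniq}
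Let $G_0=\{i:\Mi\cap S=\emptyset\}$. Almost surely on the event $|G_0|>s$, the following holds for all $\gamma>0$. The minimizer of $F$ over $\R^S$ is unique, and has at most $s$ zero residuals. If its support is $S$, then the vector $\vu$ in \eqref{KKT}, with $B=S$, is unique too.
\end{lemma}

\textbf{Part (a).} We have $d\ge(1+\eps)\log p$ and $q\le n\rho_*^2/V\ll\rho_*^4$. Hence $q\to0$ and $\gamma^4q^3\to\infty$. Also $mq\gamma_c\le\rho_*/\sqrt{1+\eps}\le(1-3\eps/8)\rho_*$, so $\gamma\ge(1+\eps/8)\gamma_c$. Thus Theorem \ref{sparse} applies.

Since $W_j\ge cd$, no feature with $|\rho_j|\le c\rho_*$ is selected. At most $C/\rho_*^2$ features remain. By \eqref{mgf}, each satisfies $|W_j/(md)-1|\le\eps/8$ with probability at least $1-2e^{-cd}$. For large $K$ we have $\rho_*^{-2}e^{-cd}\le e^{-cd/2}\to0$. So whp all the remaining features satisfy
\[
(1-3\eps/8)\,n\rho_*\le\gamma W_j\le(1-\eps/8)\,n\rho_* .
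\]
Now \eqref{rule}, with $\delta=\eps/8$, shows that the support is $S$.

\textbf{Parts (b) and (c).} By passing to subsequences, it suffices to treat three cases.

\emph{Case I: $d\le(1-\eps)\log p$.} Then $sq\to0$, so whp $|G_0|>s$. Also $(p-s)(1-q)^n\to\infty$, so whp there are two features $j_1,j_2\notin S$ that are never missing. If a solution has support $S$, its multiplier $\vu$ is the one in Lemma \ref{uniq}, and \eqref{KKT} requires
\begin{equation}\label{two}
\sum_iu_ix_{ij_1}=\sum_iu_ix_{ij_2}=0 .
\end{equation}
Condition on the patterns, on $\vy$, on the features in $S$, and on all the rows outside $G_0$. This fixes the problem restricted to $\R^S$. The entries $(x_{ij_1},x_{ij_2})_{i\in G_0}$ still have a density on $\R^{2|G_0|}$.

By Lemma \ref{uniq}, the possible pairs $(\gamma,\vu)$ form a semialgebraic set with at most one point for each $\gamma$. Its dimension is therefore at most one; see \cite{BCR} for the dimension theory used here. Each such $\vu$ has $\vu_{G_0}\ne\bs0$, because at most $s$ residuals vanish. So \eqref{two} defines an affine subspace of $\R^{2|G_0|}$ of codimension two. The union of these subspaces is semialgebraic of codimension at least one, and hence has probability zero.

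In the other two cases $d>(1-\eps)\log p\ge\frac23\log p$. Let $j_*\in S$ attain $\rho_*$, and let $j^\circ\notin S$ attain $\rho^\circ$. Then $B=S\cup\{j^\circ\}$ satisfies \eqref{H}.

\emph{Case II: $q\to0$.} Put $\gamma_0=(1-\eps/4)\gamma_c$. Lemma \ref{low} excludes all $\gamma\le\gamma_0$.

In part (b), we must have $n\le(1-\eps)qV/\rho_*^2$, and hence $\rho_*\le(1-\eps/2)mq\gamma_c$. It follows that $\gamma_c^4q^3\ge c\rho_*^2p/n\to\infty$. In part (c), $\gamma_c^4q^3\ge p^2d/n^3\to\infty$. So Lemma \ref{high}(ii) applies in both parts.

By Chebyshev's inequality, $W_{j_*}\sim W_{j^\circ}\sim md$. A solution with support $S$ and $\gamma\ge\gamma_0$ is a minimizer over $\R^B$ that selects $j_*$. It therefore has $\rho_*\ge(1-o(1))mq\gamma$. In part (b) this contradicts the upper bound on $\rho_*$. In part (c) it forces $j^\circ$ to be selected as well.

\emph{Case III: $q\ge c$.} Lemma \ref{low} excludes all $\gamma\le c_0\gamma_c$. For any $\bb$, the inequalities $w_i^2\ge2|y_i|w_i-y_i^2$ and $|y_i||r_i|\ge y_ir_i$ give
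\begin{equation}\label{zero}
F(\bb)-F(\bs0)\ge2\gamma\sum_i|y_i|N_i(\bb)-2\vy^\top\hX\bb .
\end{equation}
For nonzero $\bb\in\R^S$ we have $N_i(\bb)\ge c\|\mD_i\bb\|^2/\|\bb\|$, so the sum is at least $cd\|\bb\|$. Also $|\vy^\top\hX\bb|\le Cn\|\bb\|$ by \eqref{sub}. If $\gamma\ge c_0\gamma_c$, then $\gamma d\ge c\sqrt{np}\gg n$. Hence $F(\bb)>F(\bs0)$, and $\bb$ is not a solution. \qed

\subsubsection{Proof of Lemma \ref{uniq}}

On $\R^S$, the rows in $G_0$ contribute a least squares objective whose matrix almost surely has full column rank. The minimizer is therefore unique.

Let $Z$ be the set of its zero residuals, so that $\vy_Z$ lies in the range of $\hX_{ZS}$. Given the features and the patterns, $\vy$ has a density. So almost surely, this can happen only for sets $Z$ such that $\hX_{ZS}$ has full row rank. In particular $|Z|\le s$.

Outside $Z$ we have $u_i=w_i\sign(r_i)$. If the support is $S$, then $N_i(\bb)>0$ for all $i\notin G_0$, so every $(\vz_i)_S$ is determined. Then \eqref{KKT} determines $\hX_{ZS}^\top\vu_Z$, and hence $\vu_Z$. \qed

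\subsection{Proof of Theorem \ref{fix}}\label{pf4}

Let $\bb$ minimize $F$ over $\R^S$. On this fixed space the convex functions $F/n$ converge to $\mathcal L$, uniformly on compact sets in probability. Hence $\bb\to\bb^\gamma$ in probability, and whp $\bb$ has support $S$. Let $\vu$ be the multiplier of Lemma \ref{uniq}. We have $|u_i|=w_i$ in all but at most $s$ rows, and $\max_iw_i\le C\sqrt{\log n}$ whp. The law of large numbers gives
\[
\|\vu\|^2\sim n\mathcal L(\bb^\gamma),\qquad \sum_{i\in G_0}|r_i|\sim n(1-q)^sm\nu .
\]

Since $\bS=\mI$, the columns outside $S$ and their missing entries are independent of $(\bb,\vu,\bs r,G_0)$. By Hoeffding's inequality, uniformly in $j\notin S$,
\[
\sum_{i\notin\Ij}u_i^2\sim v:=n(1-q)\mathcal L(\bb^\gamma),\qquad \tilde W_j:=\sum_{i\in G_0\cap\Ij}|r_i|\sim\tilde W:=nq(1-q)^sm\nu .
\]
Let $\vg$ be the projection of $\hX^\top\vu$ onto $\R^{S^c}$. Given $\vu$ and the patterns, its entries are independent centered Gaussian variables with variances $(1+o(1))v$. So whp $\|\vg\|^2\sim pv$, and $\|\mD_i\vg\|^2\sim kv$ for all $i$. By the definition of $\alpha_\gamma$,
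\[
\sqrt{kv}/\tilde W\to\gamma\sqrt{\alpha_\gamma/\alpha}.
\]
For $i\notin G_0$, the vector $\vz_i$ in \eqref{KKT} is proportional to $\mD_i\bb$, and so lies in $\R^S$. Thus $\bb$ is a global minimizer if and only if
\begin{equation}\label{dec}
\vg=\sum_{i\in G_0}\vz_i\qquad\text{for some }\vz_i\in\R^{\Mi}\text{ with }\|\vz_i\|\le\gamma|r_i| .
\end{equation}

Suppose that $\alpha>\alpha_\gamma$. Take $\xi_j=g_j/\tilde W_j$ for $j\notin S$, and $\vz_i=|r_i|\mD_i\bx$. Then $\|\mD_i\bx\|\sim\sqrt{kv}/\tilde W$, so \eqref{dec} holds, with strict inequality whenever $r_i\ne0$. By Lemma \ref{kkt}(c), every solution lies in $\R^S$, and therefore equals $\bb$.

Conversely, a solution with support $S$ must equal $\bb$, so that \eqref{dec} holds. Taking the inner product with $\vg$ gives $pv\le(1+o(1))\gamma(\tilde W/q)\sqrt{kv}$, that is, $\sqrt{kv}/\tilde W\le(1+o(1))\gamma$. This is impossible if $\alpha<\alpha_\gamma$.

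It remains to bound $\alpha_\gamma$. We have
\[
\sigma^2+(1-q)\|\bb^\gamma-\bb_0\|^2+q\|\bb_0\|^2\le\mathcal L(\bb^\gamma)\le\mathcal L(\bs0)=\sigma^2+\|\bb_0\|^2 .
\]
Hence $\|\bb^\gamma-\bb_0\|\le\|\bb_0\|$, and then $\mathcal L(\bb^\gamma)\ge\nu^2$. Next, take expectations in \eqref{zero}, and use $\EE\|\mD_1\vb\|\ge\EE\|\mD_1\vb\|^2/\|\vb\|=q\|\vb\|$. This gives
\[
0\ge\mathcal L(\bb^\gamma)-\mathcal L(\bs0)\ge2\big(mq\gamma-(1-q)\|\bb_0\|\big)\|\bb^\gamma\| .
\]
Since $\bb^\gamma\ne\bs0$, we get $m\gamma\le(1-q)\|\bb_0\|/q$. Substituting the two bounds into $\alpha_\gamma$ completes the proof. \qed

\end{document}
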